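\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ok}{{\bar k}}

\begin{document}
\title{The Shortest Deadline for Negotiation\\ by Alternating Offers and Vetoes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Voting by Alternating Offers and Vetoes (VAOV), two parties take turns offering one of $m$ outcomes, and a rejected outcome is gone for good. With strict preferences and full information the subgame perfect result is a rational compromise, but the protocol allows $m-1$ offers. We ask how early it can be cut off. We keep all of its rules, add a deadline, and let a fixed default rule, which sees only the rejected offers, choose among the outcomes that remain. We construct a default rule with a deadline of $O(\log m/\log\log m)$ offers under which the subgame perfect result is exactly that of VAOV, for every pair of strict preference orders. We then show that no default rule permits a deadline of smaller order, even if each party may lose $m^{1-\varepsilon}$ ranks, for a fixed $\varepsilon>0$. Finally, we show that the shortened protocol preserves the maxmin guarantees of uninformed parties. The bounds are asymptotic, and the constants in the construction are large.
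\end{abstract}

\section{Introduction}

Two agents who must agree on one of $m$ outcomes often know only how they rank them. A simple protocol for such agents is \emph{Voting by Alternating Offers and Vetoes} (VAOV), due to Anbarci~\cite{anbarci93}. The parties take turns naming an outcome. An accepted offer ends the negotiation, a rejected one is deleted, and when a single outcome is left it is adopted. Erlich, Hazon and Kraus~\cite{ehk} gave linear-time strategies that form a Subgame Perfect Equilibrium (SPE) of this protocol, and proved that its result is always selected by the \emph{Rational Compromise} ($RC$) rule: it makes the worse of the two ranks as good as possible. They also proved that a party who knows nothing about her opponent can secure the upper half of her ranking.

The cost of these properties is the length of the protocol. In the equilibrium of~\cite{ehk}, all the outcomes but one are offered and rejected. Finding an equilibrium with an earlier agreement would not remove this cost, since such an agreement rests on the threat of going on, and either party can make the negotiation last $m-1$ rounds. When the outcomes are, for example, all the combinations of several issues, that many rounds cannot be played.

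In this paper we determine how much of the protocol is needed. We stop it after $T$ offers, and if all of them were rejected we apply a \emph{default rule}. This rule is fixed in advance, has no access to the preferences, and must choose an outcome that has not been rejected. The parties get no new moves. We ask for the least $T$ at which some default rule leaves the SPE result unchanged for all strict preferences. The answer is
\[
T=\Theta\!\left(\frac{\log m}{\log\log m}\right).
\]

One might expect a linear answer. The compromise depends on exact ranks, so that moving one outcome in one ranking can change it, and with a short deadline almost no outcome is ever mentioned. The default rule can try to read the offers as coded messages, but it faces two obstacles. First, an offer that is meant as a message can be accepted. A party may even spoil his own prospects on purpose, in order to make such an acceptance credible and thereby silence his opponent. Second, every rejected offer destroys an outcome, and so changes the ranks that the parties are trying to compare. A party may then have just one optimal offer, and no freedom to say anything (Example~\ref{ex:one}).

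Our main contribution is a default rule that overcomes both obstacles with a deadline of $O(\log m/\log\log m)$ offers (Theorem~\ref{thm:upper}). It is computable in polynomial time, but it is intricate and it improves on $m-1$ only for very large $m$. Our second contribution is a matching lower bound, which we derive from a known bound on Boolean circuits. It holds even for opposite preferences and approximate compromises (Theorem~\ref{thm:lower}). Finally, we show that a deadline of the same order is necessary and sufficient for keeping the guarantees of the no information setting (Theorem~\ref{thm:maxmin}).

\section{Related Work}

Anbarci introduced VAOV~\cite{anbarci93} and characterized its SPE result in terms of the two rankings~\cite{anbarci06}. The $RC$ rule, a form of fallback bargaining~\cite{brams}, was studied by K{\i}br{\i}s and Sertel~\cite{kibris}. Our starting point is the analysis of Erlich et al.~\cite{ehk}. We take from it the sets of outcomes that each party can secure in each round, and the idea of offering outcomes that both parties rank low. Lemma~\ref{lem:vaov} restates the known description of the SPE result in the form that we need.

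Several works obtain short protocols by letting a single move contain many outcomes. In the shortlisting protocol of de Clippel et al.~\cite{dek}, one party lists about half of the outcomes and the other picks one of them, which does not always give an $RC$ outcome. The closest work to ours is that of Barber\`a and Coelho~\cite{bc}, who implement the compromise in a few stages by letting the parties determine who proposes a shortlist and how long it is. Echenique and N\'u\~nez~\cite{en} implement a compromise over a continuum of outcomes with set-valued offers. The shortlists of~\cite{dek,bc} can contain linearly many outcomes, whereas an entire play of our protocol names $o(\log m)$ outcomes. We borrow from~\cite{bc} the idea of competing on the size of a shortlist, although in our protocol the list is never written down. Yildiz~\cite{yildiz} shows that a three-period game with final-offer arbitration reproduces the result of Rubinstein's infinite-horizon game. His arbitrator maximizes the Nash welfare function, and thus uses the utilities of the parties.

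We also use standard tools from complexity theory. These are the correspondence between formulas and two-player games (see, e.g.,~\cite{kw}), shallow monotone formulas for counting~\cite{aks,valiant}, the grouping of $\log\log m$ levels of a formula into two~\cite{csv}, and lower bounds for shallow circuits~\cite{hastad,boppana}. In our codes only the sender knows which symbols she can use, as in coding for memories with defects~\cite{kt}. These tools do not address messages that can be accepted or that delete outcomes, and most of our proof is concerned with that difference. To our knowledge, the shortest deadline for VAOV has not been determined before.

\section{The Negotiation Protocol}

Parties $p^1$ and $p^2$ have strict preference orders $\succ_1$ and $\succ_2$ over $O=\{1,\dots,m\}$. The opponent of $p^k$ is $p^\ok$, where $\ok=3-k$. We refer to the party under discussion as ``she'' and to her opponent as ``he''. Let $B^k_v$ be the set of the $v$ best outcomes of $p^k$. We call it a \emph{top set} of $p^k$. The $RC$ rule returns $B^1_v\cap B^2_v$ for the least $v$ at which this set is nonempty. Logarithms are to base $2$, and $\lambda=\log m/\log\log m$.

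A \emph{history} $h$ is a sequence of distinct outcomes, namely the offers rejected so far. The other outcomes are \emph{available}, and they form the set $O_h$. The next round is $t(h)=|h|+1$, and $hz$ denotes $h$ followed by $z$.

\begin{definition}
A \emph{deadline protocol} consists of an integer $1\le T\le m-1$ and a \emph{default rule} $f$ that assigns an outcome $f(h)\in O_h$ to every history of length $T$. In each round the proposer, who is $p^1$ in odd rounds and $p^2$ in even rounds, offers any available outcome. If the responder accepts it, it is the result. If $T$ offers are rejected, the result is given by $f$.
\end{definition}

VAOV is the only deadline protocol with $T=m-1$. Since preferences are strict, all the SPEs of the subgame that follows $h$ have the same result $W(h)$, which is found by backward induction. If $|h|=T$ then $W(h)=f(h)$. Otherwise, with $p^i$ proposing and $p^j$ responding,
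\begin{equation}\label{eq:W}
W(h)=\operatorname{best}_i\bigl\{\operatorname{best}_j\{z,W(hz)\}: z\in O_h\bigr\},
\end{equation}
where $\operatorname{best}_k$ selects the outcome that $p^k$ prefers. By induction, $W(h)\in O_h$. The \emph{SPE result} of the protocol is $W(\emptyset)$.

We will not compute $W$ at every history. We bound it by describing what one party can do.

\begin{definition}
A \emph{plan} for $p^k$ from $h$ prescribes her offers after $h$ until it ends, which happens at the deadline at the latest. Fix a set $X\subseteq O$. An \emph{$X$-history} of the plan is a history reached from $h$ when she follows the plan and her opponent offers only outcomes outside $X$. Her offer of $z$ at a history $g$ is \emph{safe} if $z\in X$ or $W(gz)\succ_\ok z$.
\end{definition}

Intuitively, she accepts every offer in $X$, so these offers need no further attention. An offer of her own is safe if she is content to have it accepted, or if her opponent will reject it.

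\begin{lemma}\label{lem:plan}
Let $X$ be a top set of $p^k$. Suppose that she has a plan from $h$ whose offers at $X$-histories are safe, and that $W(g)\in X$ at every $X$-history $g$ where the plan ends. Then $W(h)\in X$.
\end{lemma}
\begin{proof}
We show by backward induction that $W(g)\in X$ for every $X$-history $g$. Suppose that the plan has her offer $z$ at $g$. Then $W(gz)\in X$, and safety gives $\operatorname{best}_\ok\{z,W(gz)\}\in X$. By~\eqref{eq:W}, $W(g)$ is at least as good for her. Now suppose that her opponent proposes at $g$. For every $z\in O_g$ we have $z\in X$ or $W(gz)\in X$, and thus $\operatorname{best}_k\{z,W(gz)\}\in X$. One of these outcomes is $W(g)$.
\end{proof}

Whenever we analyze a plan, we consider only its $X$-histories. We say that $p^k$ can \emph{force} a set $X$ from $h$ if she has a plan that lasts until the deadline, offers only outcomes of $X$, and always leads to a default outcome in $X$. By following it and accepting exactly the offers in $X$, she obtains a result in $X$ against any behavior of her opponent. If $X$ is also a top set of $p^k$, then $W(h)\in X$ by Lemma~\ref{lem:plan}.

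\begin{definition}
For $1\le t\le m$, let $n=m-t+1$. The \emph{quota} $q_k(t)$ is $\lfloor n/2\rfloor+1$ if $p^k$ is the proposer of round $t$ in VAOV, and $\lceil n/2\rceil$ otherwise. A set $X$ is \emph{large} for $p^k$ at $h$ if $|X\cap O_h|\ge q_k(t(h))$. We denote by $U^k_h$ the set of her $q_k(t(h))$ best available outcomes.
\end{definition}

Call $p^1$ the \emph{favored} party if $m$ is odd, and $p^2$ if $m$ is even. The following facts are immediate from the definition.
\begin{itemize}
\item[(Q1)] $q_1(t)+q_2(t)=n+1$, and $n/2\le q_k(t)\le n/2+1$.
\item[(Q2)] From round $t$ to round $t+1$, the quota of the proposer drops by one and the other quota is unchanged.
\item[(Q3)] The quota of the favored party is equal to the other quota or smaller by one.
\end{itemize}
By (Q2), a set $X$ that is large for $p^k$ stays large as long as her opponent offers only outcomes outside $X$.

\begin{definition}
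A history $h$ is \emph{open} if each party can force from $h$ every set that is large for her at $h$.
\end{definition}

If $h$ is open then $W(h)\in U^1_h\cap U^2_h$, since $p^k$ can force her smallest top set containing $U^k_h$. In VAOV every history is open. Indeed, a party can keep offering outcomes from her large set, and the set is still large when one outcome remains.

\section{Full Information}

In this section both preference orders are known to both parties. We first describe the outcome that has to be reproduced. We then build the default rule, analyze it, and prove that its deadline has the least possible order.

\subsection{The Result of VAOV}

By (Q1), the sets $B^1_{q_1(t)}$ and $B^2_{q_2(t)}$ intersect for $t=1$. Let $t^*\le m$ be the last $t$ for which they intersect, and let
\[
X_k=B^k_{q_k(t^*)}.
\]
Either $t^*=m$ and both sets are singletons, or by (Q2) removing one outcome from one of them makes them disjoint. Hence $X_1\cap X_2$ consists of a single outcome, which we denote by $x^*$. These objects depend only on the preferences, and $t^*$ may lie far beyond the deadline. To prove that $W(h)=x^*$, it suffices to prove separately for each $k$ that $W(h)\in X_k$.

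The \emph{pool} of $p^k$ at $h$ is $Y^k_h=O_h\setminus(X_k\cup U^\ok_h)$. It consists of outcomes that she does not need and that her opponent does not want.

\begin{lemma}\label{lem:pool}
In any deadline protocol, let $h$ be a history with $t=t(h)\le t^*$ and $X_k\subseteq O_h$.
\begin{enumerate}
\item[(a)] $|Y^k_h|\ge q_k(t)-q_k(t^*)\ge\lfloor (t^*-t)/2\rfloor$. If $t<t^*$ and $p^k$ proposes in round $t$, then $Y^k_h\neq\emptyset$.
\item[(b)] If she offers $z\in Y^k_h$ and $hz$ is open, then the offer is safe.
\item[(c)] As long as she offers from her pool, an outcome leaves the pool only by being offered.
\end{enumerate}
\end{lemma}
\begin{proof}
The outcome $x^*$ is available, and its rank for $p^\ok$ is at most $q_\ok(t^*)\le q_\ok(t)$. Thus $x^*\in U^\ok_h$. By (Q1) there are $q_k(t)-1$ available outcomes outside $U^\ok_h$, and at most $q_k(t^*)-1$ of them are in $X_k$. By (Q2), $q_k(t)-q_k(t^*)$ is the number of her turns among the rounds $t,\dots,t^*-1$. This proves (a).

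If she offers $z\notin U^\ok_h$, then $U^\ok_{hz}=U^\ok_h$. If $hz$ is open then $W(hz)$ is in this set, so $W(hz)\succ_\ok z$, which proves (b). If her opponent offers any $z$, his quota drops and $U^\ok_{hz}\subseteq U^\ok_h$. So this set never gains an outcome, which proves (c).
\end{proof}

\begin{lemma}[cf.\ \cite{anbarci06,ehk}]\label{lem:vaov}
The SPE result of VAOV is $x^*$, and $x^*\in RC$.
\end{lemma}
\begin{proof}
Let $p^k$ offer from her pool in all of her turns before round $t^*$. By Lemma~\ref{lem:pool} this is possible and safe. When round $t^*$ is reached, all of $X_k$ is available, so it is large and she can force it. Lemma~\ref{lem:plan} gives $W(\emptyset)\in X_k$ for both $k$.

Let $v$ be the larger quota at $t^*$, so that $x^*\in B^1_v\cap B^2_v$. If $v>1$, then by (Q1) and (Q3) both quotas equal $v-1$ in some later round. Hence $B^1_{v-1}\cap B^2_{v-1}=\emptyset$.
\end{proof}

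\begin{example}\label{ex:one}
Let $m=5$, and let the preferences be
\[
1\succ_1 2\succ_1 3\succ_1 4\succ_1 5,\qquad 3\succ_2 4\succ_2 1\succ_2 5\succ_2 2.
\]
The quotas in the first three rounds are $(3,3)$, $(2,3)$ and $(2,2)$. Thus $t^*=2$, $X_1=\{1,2\}$, $X_2=\{3,4,1\}$ and $x^*=1$. The initial pool of $p^1$ is $\{5\}$, and $5$ is her only optimal offer in VAOV. If she offers $3$ or $4$, her opponent can accept. If she offers $1$ or $2$, he rejects and obtains $3$.
\end{example}

The example shows that a party may be unable to communicate shortly before round $t^*$. Long before that round her pool is big, and from that round on she can use $X_k$. The default rule does not know $t^*$, so we will let the parties choose when the communication takes place.

\subsection{Offers as Messages}

From now on $m$ is sufficiently large. A message is read from the offers of its sender in a block of consecutive rounds. Every sequence of offers is decoded to some legal message. We say that the sender can \emph{use} a set $Y$ of outcomes, all available when the block begins, if she can send any message she wishes by offering only outcomes of $Y$, whatever her opponent offers in between. The decoding must not depend on $Y$. We need one code for big sets and another for small sets.

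\begin{lemma}[Fast code]\label{lem:fast}
A message with at most $m^5$ possible values can be read from $1000$ rounds, so that the sender can use any set of at least $m/10$ available outcomes.
\end{lemma}
\begin{proof}
Fix a prime $r$ with $\sqrt m\le r\le2\sqrt m$. Split her $500$ offers into ten groups of $50$, and sum each group modulo $r$. Decode by a fixed map from $\mathbb Z_r^{10}$ onto the set of messages.

Given $Y$, call a residue \emph{heavy} if its class contains at least $m/(20r)$ outcomes of $Y$. The heavy classes contain at least $m/20$ outcomes of $Y$, and each class has at most $2m/r$ members. So there are at least $r/40$ heavy residues. The Cauchy--Davenport theorem states that $|A+B|\ge\min\{r,|A|+|B|-1\}$ for nonempty $A,B\subseteq\mathbb Z_r$. Since $50(r/40-1)+1\ge r$, every residue is a sum of $50$ heavy residues. She chooses such a sum for each group and offers outcomes of $Y$ from the corresponding classes. No heavy class runs out during the block, because $m/(20r)\ge1000$.
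\end{proof}

\begin{lemma}[Slow code]\label{lem:slow}
For every integer $s\ge1$, a message with at most $(s+1)^s$ possible values can be read from $4s$ rounds, so that the sender can use any set of at least $12s^2$ available outcomes.
\end{lemma}
\begin{proof}
Her first $s$ offers are \emph{markers}. Each of her other $s$ offers represents a digit in $\{0,\dots,s\}$, namely the number of markers that are smaller than it as integers.

Given $Y$, she sorts it and splits it into $2s+1$ consecutive groups of at least $4s$ outcomes each. She takes one marker from each even-numbered group. To send the digit $d$, she offers an outcome from group $2d+1$. No group runs out, since fewer than $4s$ offers of the block precede any offer of hers.
\end{proof}

The messages will be used to check a claim of the form ``at least $c$ outcomes of $Z$ are good for me''. We call the party who makes the claim the \emph{prover}, and the other party the \emph{verifier}. The next lemma, which is a standard argument, reduces the claim to a single outcome.

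\begin{lemma}[Audit]\label{lem:audit}
For every $Z\subseteq O$ and $1\le c\le|Z|$ there is a dialogue of $O(\lambda)$ messages, each with at most $m$ possible values, that ends in an outcome $o\in Z$ and has the following property for every $A\subseteq O$. If $|A\cap Z|\ge c$, the prover can ensure that $o\in A$. If $|A\cap Z|<c$, the verifier can ensure that $o\notin A$.
\end{lemma}
\begin{proof}
Take one Boolean variable for each outcome of $Z$. The sorting network of~\cite{aks} yields, in polynomial time, a formula of depth $O(\log m)$ that is true exactly when at least $c$ variables are true. Its gates are AND and OR gates with two inputs, and its leaves are variables.

Let $b=\lfloor\log\log m\rfloor$. The \emph{frontier} of a gate consists of the nodes $b$ levels below it, together with the leaves fewer than $b$ levels below it. It has at most $\log m$ nodes. The dialogue starts at the root. At a gate, the prover names a subset of the frontier whose truth suffices to make the gate true. There are between $1$ and $m$ such subsets, and all are nonempty. The verifier names a member of the subset, and the dialogue moves there. After $O(\lambda)$ moves it reaches a leaf, which determines $o$.

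Make the variables of $A\cap Z$ true and the others false. At a true gate, the prover can name the set of all true frontier nodes. At a false gate, every subset that the prover may name contains a false node, and the verifier can choose it.
\end{proof}

\subsection{The Default Rule}

Fix a partition of $O$ into four \emph{parts} $Z_1,\dots,Z_4$, each of size at most $m/4+1$. A \emph{bid} is an integer vector $(c_1,\dots,c_4)$ with $0\le c_a\le|Z_a|$ and a positive total. It stands for a shortlist that has $c_a$ outcomes in $Z_a$. Only one part will be audited, which frees the other three for sending messages.

The rule uses the following procedure once or twice. We use $P$ and $V$ as the indices of the prover and the verifier. All the messages in the procedure are sent in the fast code.

\begin{definition}
A \emph{contest} consists of the following steps. It ends as soon as an outcome is declared to be its \emph{verdict}.
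\begin{enumerate}
\item The verifier sends an outcome $x_V\in O$.
\item In the first contest the prover already has a bid. In the second contest the prover now sends a new bid, chosen among the bids of total $q_P(t_0)$, where $t_0$ is the first round of this step. In both contests the verifier then sends an index $a$ with $c_a>0$, and we put $Z=Z_a$.

In the first contest let $F=\emptyset$. In the second, let $F$ be the set of outcomes that the prover offered during this step.
\item The parties run the audit for $Z$ and $c_a$, which ends in an outcome $o$.
\item The prover sends an outcome $x_P\in O$. If $x_P=x_V$ or $o\in F$, the verdict is $x_P$.
\item Play continues until the verifier has made one more offer. If $o$ is then unavailable, the verdict is $x_V$.
\item The prover makes the next offer. The verdict is $x_P$ if this offer is $o$, and it is $o$ otherwise.
\end{enumerate}
\end{definition}

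Step 5 is where the claim of the prover is put to a test. A verifier who doubts that the prover wants $o$ simply offers it. If the prover rejects it, the verifier wins.

We can now define $f$. It reads the sequence of rejected offers in five stages, using an integer $K$ that is fixed below.
\begin{description}
\item[Stage I (delay).] In rounds 1--4, $p^1$ sends a bit $b_1$, and in rounds 5--8, $p^2$ sends a bit $b_2$. Both use the slow code with $s=1$. The stage ends with round $D=(1+2b_1+b_2)K$.
\item[Stage II (bids).] First $p^1$ and then $p^2$ sends a bid, using enough blocks of the slow code with $s=\lceil\lambda^{1/3}\rceil$. The party with the higher total becomes the prover. In case of a tie, the favored party does.
\item[Stage III (first contest).] A contest is held on the bid of the prover.
\item[Stage IV (objections).] First $p^1$ and then $p^2$ says, in the fast code, whether she objects. If neither objects, the verdict of the first contest is \emph{final} and Stage V is skipped.
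\item[Stage V (second contest).] A second contest is held. Its prover is the party who objected, or $p^1$ if both did. Its verdict is \emph{final}.
\end{description}
The parties then go on making offers until the deadline. The rule $f$ returns the final verdict if it is still available, and otherwise the available outcome with the smallest number. We stress that the stages only describe how $f$ is computed. In every round the proposer may offer any available outcome, and the responder may accept it.

There are at most $m^5$ bids, so a bid takes $\lceil5\log m/(s\log(s+1))\rceil$ blocks of $4s$ rounds, which is $O(\lambda)$ rounds. A contest also takes $O(\lambda)$ rounds. Fix an integer $L$, with $\lambda\le L=O(\lambda)$, that bounds the total length of Stages II--V. It does not depend on $K$, and we set
\[
K=10L,\qquad T=5K.
\]
All the stages are over by round $D+L\le T$. As $m$ is large, $T\le m/100$, and the parameter $s$ of Stage II satisfies $12s^2\le4L$.

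Intuitively, the first contest finds $x^*$. It binds nobody, because either party may still object. So no message sent up to that point can deprive a party of his large sets, and he will go on rejecting the offers that carry the messages of his opponent. The second contest makes the right to object worth exactly as much as is needed. It lets the objector force any large set, but it does not let him improve on $x^*$.

\subsection{What a Party Can Force}

We say that a stage or a step \emph{has not begun} at $h$ if $h$ contains none of its rounds. The next lemma does not involve the preferences.

\begin{lemma}\label{lem:force}
Let $X$ be large for $p^k$ at $h$. She can force $X$ from $h$ in each of the following cases.
\begin{enumerate}
\item[(a)] The final verdict has been determined and is in $X\cap O_h$.
\item[(b)] She is the prover of the second contest, its Step 1 is over, its Step 4 has not begun, and $x_V\in X\cap O_h$.
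\item[(c)] She is the prover of the second contest and its Step 2 has not begun.
\item[(d)] She is the verifier of the second contest and its Step 1 has not begun.
\item[(e)] Stage III is over, Stage V has not begun, and the first verdict is in $X\cap O_h$.
\item[(f)] Stage IV has not begun.
\end{enumerate}
In particular, every history at which Stage IV has not begun is open.
\end{lemma}
\begin{proof}
All of her offers will be in $X$, and her opponent makes no offer in $X$. Thus $X$ stays large, and it always has at least $(m-T)/2\ge0.49m$ available outcomes. She can therefore use the fast code while avoiding one part and one further outcome. She \emph{keeps} an available outcome of $X$ by never offering it, and it then stays available.

(a) She keeps the final verdict.

(b) She keeps $x_V$ and sends $x_P=x_V$. Then (a) applies.

(c) Let $S$ be the set of outcomes available when Step 2 begins. Since $|X\cap S|\ge q_P(t_0)$, she can send a bid with $c_a\le|X\cap S\cap Z_a|$ for every $a$. From Step 3 to the end of the contest she offers only outside $Z$. In the audit she ensures that $o\in X\cap S$. In Step 4 she chooses an available $x_P\in X$, keeps it and sends it. If the contest ends there, (a) applies. Otherwise $o\notin F$, so neither party has offered $o$, and neither does so in Steps 5 and 6. The verdict is then $o$, and (a) applies.

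(d) She chooses an available $x_V\in X$, keeps it and sends it. Define $S$ as in (c), and let $A=S\setminus X$. By (Q1),
\[
|A|\le|S|-q_V(t_0)=q_P(t_0)-1.
\]
Hence she can choose a part with $|A\cap Z_a|<c_a$, and ensure in the audit that $o\notin A$. Since $F\subseteq A$, we have $o\notin F$. So the verdict is $x_V$, unless Step 6 is reached. In that case $o$ is available, and thus $o\in S\setminus A\subseteq X$. The prover does not offer it, and the verdict is $o$. Either way, (a) applies.

(e) She keeps the first verdict until Stage IV is over. Then (a), (c) or (d) applies.

(f) She objects in Stage IV. Then (c) or (d) applies.
\end{proof}

These guarantees give each party a second supply of safe offers, which is much bigger than her pool may be. Let $R_k$ be the set of the $\lfloor2m/5\rfloor$ worst outcomes of her opponent $p^\ok$. Since $x^*$ has rank at most $m/2+1$ for both parties, $x^*\notin R_k$. At every history, and for every part, the number of available outcomes of $R_k$ outside that part is at least
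\[
(2m/5-1)-(m/4+1)-m/100\ge m/10.
\]
So she can use them in the fast code. Unlike her pool, $R_k$ may contain outcomes of $X_k$.

\begin{lemma}\label{lem:junk}
An offer of $p^k$ from $R_k$ is safe in each of the following cases.
\begin{enumerate}
\item[(a)] It is made in Stages I--III.
\item[(b)] It is made in Stage IV, the first verdict is $x^*$, and $x^*$ is available.
\item[(c)] She is the verifier of the second contest, and it is made in Step 1 of that contest, or in its Steps 2--3 with $x_V=x^*$ and $x^*$ available.
\end{enumerate}
Moreover, offering the worst available outcome of $p^\ok$ is always safe, and this outcome is never $x^*$.
\end{lemma}
\begin{proof}
The set $H=O\setminus R_k$ is a top set of $p^\ok$ and contains $x^*$. It is large for him at every history, because $3m/5-T\ge m/2+1$. Suppose that she offers $z\in R_k$ at $g$. He can force $H$ from $gz$: we use Lemma~\ref{lem:force}(f) in case (a), Lemma~\ref{lem:force}(e) in case (b), and Lemma~\ref{lem:force}(c) or (b) in case (c). Hence $W(gz)\in H$, and so $W(gz)\succ_\ok z$.

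If $z$ is his worst available outcome, then $W(gz)\succ_\ok z$ because $W(gz)\in O_{gz}$. Also $z\in R_k$, so $z\ne x^*$.
\end{proof}

\subsection{The SPE Result}

We work backwards from the deadline. Once $D$ is known, we say that $t^*$ is \emph{near} if $t^*\le D$, and \emph{far} if $t^*>D+K$. If $t^*$ is far, then every round $t$ of Stages I--V satisfies $t^*-t>9L$, and by (Q2)
\begin{equation}\label{eq:margin}
q_k(t)-q_k(t^*)\ge4L\qquad\text{for }k=1,2.
\end{equation}

\begin{lemma}\label{lem:final}
If the final verdict has been determined at $h$, and it is $x^*\in O_h$, then $W(h)=x^*$.
\end{lemma}
\begin{proof}
Fix $k$, and let $p^k$ always offer the worst available outcome of her opponent. By Lemma~\ref{lem:junk} these offers are safe and differ from $x^*$. In an $X_k$-history her opponent does not offer $x^*$ either, so the default outcome is $x^*$. Lemma~\ref{lem:plan} gives $W(h)\in X_k$.
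\end{proof}

The next lemma treats the verifier of both contests.

\begin{lemma}\label{lem:verifier}
Suppose that a contest is about to begin at $h$, that $p^k$ is its verifier, and that $x^*\in O_h$. Assume the following.
\begin{enumerate}
\item[(i)] If it is the first contest, the bid of the prover has total at least $|X_P|$. If it is the second, $t^*$ is far.
\item[(ii)] $W(g)=x^*$ at every extension $g$ of $h$ where this contest ends with the verdict $x^*\in O_g$.
\end{enumerate}
Then $W(h)\in X_k$.
\end{lemma}
\begin{proof}
We give a plan that ends with the contest, and apply Lemma~\ref{lem:plan} to $X_k$. In Steps 1--3 she offers from $R_k$, and she sends $x_V=x^*$. These offers are safe by Lemma~\ref{lem:junk}.

Let $A=X_P\setminus\{x^*\}$, so that $|A|=q_P(t^*)-1$. She chooses the index $a$ that maximizes $c_a-|A\cap Z_a|$. In the first contest these four differences have a positive sum, and $F=\emptyset$. In the second contest their sum exceeds $4L$ by~\eqref{eq:margin}, and $|F|\le L$ whatever the prover does. In both cases $c_a>0$ and $|(A\cup F)\cap Z_a|<c_a$. In the audit she ensures that $o\notin A\cup F$.

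In Steps 4 and 5 she offers the worst available outcome of her opponent, with one exception: in Step 5 she offers $o$ if it is available and differs from $x^*$. Thus $x^*$ stays available.

We claim that the verdict is $x^*$. If the contest ends in Step 4, then $x_P=x_V=x^*$, because $o\notin F$. If it continues and $o\neq x^*$, then $o$ is unavailable at the end of Step 5, and the verdict is $x_V=x^*$. If it continues and $o=x^*$, then neither party offers $o$, and the verdict is $o=x^*$. By (ii), $W$ equals $x^*$ wherever the plan ends.

It remains to check that the exceptional offer is safe. It ends the contest, so its rejection leads to the result $x^*$. Since $o\notin A$ and $o\ne x^*$, we have $o\notin X_P$, and hence $x^*\succ_P o$.
\end{proof}

We can now show that an objection to $x^*$ gains nothing.

\begin{lemma}\label{lem:first}
If $t^*$ is far and the first contest ends at $h$ with the verdict $x^*\in O_h$, then $W(h)=x^*$.
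\end{lemma}
\begin{proof}
Fix $k$. During Stage IV, let $p^k$ offer from $R_k$ and say that she does not object. This is safe by Lemma~\ref{lem:junk}(b), and $x^*$ is available at every $X_k$-history $g$ that ends the stage. If her opponent did not object, then $W(g)=x^*$ by Lemma~\ref{lem:final}. If he did, she is the verifier of the second contest. Then $W(g)\in X_k$ by Lemma~\ref{lem:verifier}, whose assumption (ii) is supplied by Lemma~\ref{lem:final}. Lemma~\ref{lem:plan} gives $W(h)\in X_k$.
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:upper}
For every sufficiently large $m$ there is a deadline protocol with $T=O(\log m/\log\log m)$ whose SPE result equals that of VAOV for every pair of strict preference orders. In particular, this result is always in $RC$. The default rule is computable in time polynomial in $m$.
\end{theorem}
\begin{proof}
We use the protocol defined above. Its formulas and its sets of messages have polynomial size and can be listed in polynomial time, which gives the last claim. By Lemma~\ref{lem:vaov}, it remains to fix $k$ and prove that $W(\emptyset)\in X_k$. We describe a plan to which Lemma~\ref{lem:plan} applies.

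\emph{The delay.} In all of her turns in Stage I before round $t^*$, she offers from her pool. This keeps all of $X_k$ available. It is possible and safe by Lemma~\ref{lem:pool}, since histories are open until Stage IV begins.

We claim that she can make $t^*$ either near or far. If $t^*\le K$, it is near whatever the bits are. Otherwise her pool has at least $12$ outcomes when her block begins, and by Lemmas~\ref{lem:pool}(c) and~\ref{lem:slow} she controls her bit.
\begin{itemize}
\item If $k=1$, she sends $b_1=1$ exactly when $t^*\le3K$. If $b_1=1$ then $D\ge3K\ge t^*$. If $b_1=0$ then $D+K\le3K<t^*$.
\item If $k=2$, she sends $b_2=1$ exactly when $t^*\le(2+2b_1)K$. This bound equals $D$ if $b_2=1$, and it equals $D+K$ if $b_2=0$.
\end{itemize}

\emph{The near case.} The plan ends when round $t^*$ is reached. At that history $X_k$ is large, and Stage IV has not begun. By Lemma~\ref{lem:force}(f), the value of $W$ there is in $X_k$.

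\emph{The far case.} She continues to offer from her pool during Stage II. By Lemma~\ref{lem:pool}(a) and~\eqref{eq:margin}, the pool has at least $4L\ge12s^2$ outcomes at the start of every block. She can therefore send the bid $c_a=|X_k\cap Z_a|$, whose total is $q_k(t^*)$.

Suppose that she becomes the verifier. If she is the favored party, the total of her opponent is at least $q_k(t^*)+1$. Otherwise it is at least $q_k(t^*)$. By (Q3), in both cases it is at least $q_\ok(t^*)=|X_P|$. The plan ends here, and $W$ is in $X_k$ by Lemma~\ref{lem:verifier}, whose assumption (ii) is supplied by Lemma~\ref{lem:first}.

Suppose instead that she becomes the prover. In Steps 1 and 2 she has nothing to send, and she offers from her pool, which is still nonempty. From Step 3 on she offers from $R_k\setminus Z$, which is safe by Lemma~\ref{lem:junk}(a). Hence $x^*$ and all of $X_k\cap Z$ stay available. In the audit she ensures that $o\in X_k\cap Z$, and in Step 4 she sends $x_P=x^*$. If the contest ends there, the verdict is $x^*$. It cannot end in Step 5, because $o$ is available. In Step 6, if $o\ne x^*$ she offers $o$ instead. This is safe because $o\in X_k$, and the verdict is $x_P=x^*$. If $o=x^*$ she offers from $R_k\setminus Z$ as before, and the verdict is $o=x^*$. The plan ends with the contest, and $W$ equals $x^*$ there by Lemma~\ref{lem:first}.

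Thus $W(\emptyset)\in X_1\cap X_2=\{x^*\}$.
\end{proof}

\subsection{The Lower Bound}

The \emph{average sensitivity} of a Boolean function is the expected number of variables whose flip changes its value at a uniformly random input. For the majority of $n$ bits, with $n$ odd, it is $n\binom{n-1}{(n-1)/2}2^{-(n-1)}=\Theta(\sqrt n)$. We use the following theorem of Boppana~\cite{boppana} (see also~\cite[Theorem 2]{rossman}). There is an absolute constant $C$ such that every circuit of depth $d+1$ with $N\ge2$ AND and OR gates of unbounded fan-in has average sensitivity at most $(C\log N)^d$.

\begin{theorem}\label{thm:lower}
Let $\Delta$ be an integer with $1\le\Delta\le m/8$. Consider a deadline protocol whose SPE result has rank at most $m/2+\Delta$ for both parties whenever their preference orders are opposite. Then
\[
T=\Omega\!\left(\frac{\log(m/\Delta)}{\log\log m}\right).
\]
This holds even if the default rule is allowed to return a rejected outcome.
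\end{theorem}
\begin{proof}
Turn the game tree into a formula. Every decision of $p^1$ becomes an OR gate, every decision of $p^2$ becomes an AND gate, and a leaf with result $o$ becomes a variable for $o$. The formula has depth $2T$ and at most $4m^T$ gates.

Given $X\subseteq O$, make the variables of $X$ true and the others false. Let $\succ_1$ be an order in which $X$ comes first, and let $\succ_2$ be its reverse. For any nonempty set of outcomes, $\operatorname{best}_1$ is in $X$ exactly when some member is, and $\operatorname{best}_2$ is in $X$ exactly when every member is. By~\eqref{eq:W}, the formula is true exactly when $W(\emptyset)\in X$. It is therefore true if $|X|\ge m/2+\Delta$, and false if $|X|\le m/2-\Delta$.

Let $n$ be the largest odd integer that is at most $m/(4\Delta)$, so that $n\ge m/(12\Delta)$. Form $n$ disjoint groups of $4\Delta$ variables, and identify the variables within each group. Fix half of the remaining variables, rounded down, to true and the others to false. The number of true variables now differs from $m/2$ by at least $2\Delta-1/2\ge\Delta$, in the direction of the majority of the groups. So the formula computes the majority of $n$ bits.

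If $T>\log m$ there is nothing to prove. Otherwise the logarithm of the number of gates is $O(\log^2m)$, and Boppana's theorem gives $\sqrt n\le(C'\log^2m)^{2T}$ for an absolute constant $C'$. Taking logarithms proves the bound.
\end{proof}

The result of VAOV, and every outcome in $RC$, has rank at most $m/2+1$ for both parties. Combining the two theorems, we obtain:

\begin{corollary}
Fix $0<\varepsilon<1$. For each of the following requirements, the least deadline of a deadline protocol that meets it for all strict preferences is $\Theta(\log m/\log\log m)$.
\begin{enumerate}
\item The SPE result equals that of VAOV.
\item The SPE result is in $RC$.
\item Each party ranks the SPE result at most $m^{1-\varepsilon}$ places below that of VAOV.
\end{enumerate}
\end{corollary}

\section{No Information}

Suppose now that a party knows only her own preference order. Her \emph{maxmin set} is the smallest top set in which she can guarantee the result against every strategy of her opponent. Erlich et al.~\cite{ehk} showed that in VAOV the maxmin set of $p^k$ is $B^k_{q_k(1)}$. Our protocol takes nothing away from such a party.

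\begin{theorem}\label{thm:maxmin}
In the protocol of Theorem~\ref{thm:upper}, the maxmin set of $p^k$ is $B^k_{q_k(1)}$, for both $k$ and every strict preference order. Every deadline protocol with this property has $T=\Omega(\log m/\log\log m)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:force}(f), she can force $B^k_{q_k(1)}$ from the empty history, and her plan does not depend on $\succ_\ok$. By (Q1), the complement of any smaller top set is large for her opponent, so he can force the result into that complement.

In an SPE, each party obtains an outcome of her maxmin set, since otherwise she would gain by switching to a strategy that guarantees it. A protocol with the stated property therefore satisfies the assumption of Theorem~\ref{thm:lower} with $\Delta=1$.
\end{proof}

\section{Conclusion}

For two parties with strict preferences, a deadline of $\Theta(\log m/\log\log m)$ offers is necessary and sufficient for reproducing the SPE result and the maxmin guarantees of VAOV. The parties need no moves other than offering, accepting and rejecting, and every veto remains binding. All the work of the omitted rounds is done by the default rule.

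Our rule settles the order of growth, but it is not a practical proposal. It would be valuable to find a simple rule that saves many rounds for moderate values of $m$, and to determine the leading constant. We also leave open whether Theorem~\ref{thm:lower} is tight when the permitted loss $\Delta$ is $m^{1-o(1)}$.

\end{document}
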